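# The Price of Escaping the Loop: L-SVRP without Replacement in the High Hessian Dissimilarity Setting

Claude

*Autonomous unpublished manuscript*

## Abstract

Loopless variance reduction replaces a fixed schedule of full gradients by a coin toss, and this change is usually regarded as free. Consider $n$ functions that are $\mu$-strongly convex with Hessian dissimilarity $\delta$, where $\kappa=\delta/\mu\ge n$. For the loopless proximal method L-SVRP with independent sampling, Gasanov and Richtárik proved the complexity $O(n\kappa\ln\frac1\varepsilon)$. We determine how far this rate can be improved when the functions are sampled *without replacement*, for large $n$, constant stepsizes and unrestricted dimension.

With the standard refresh probability $p=1/n$, every ordering rule needs $\Omega(n\kappa(\ln n)^{-3/2}\ln\frac1\varepsilon)$ iterations to reach relative mean-square error $\varepsilon\le1/\kappa$. Random reshuffling attains this bound. If the coin is replaced by a refresh at the end of each pass, random reshuffling needs only $O(\sqrt n\,\kappa\ln\frac1\varepsilon)$ iterations. At $\kappa=n$ and $\varepsilon\le n^{-5}$, a polynomial gap in communication remains for every choice of $p$.

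## 1 INTRODUCTION

Training a model on data held by many clients leads to the problem

$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{i=1}^nf_i(x)\Big\},$$

where $f_i$ is the differentiable loss of client $i$. We use two standard assumptions and write $\psi_i:=f_i-f$.

**Assumption 1** (Hessian similarity). There is $\delta>0$ such that, for all $x,y$,

$$\frac1n\sum_{i=1}^n\|\nabla\psi_i(x)-\nabla\psi_i(y)\|^2\le\delta^2\|x-y\|^2 .$$

**Assumption 2** (Strong convexity). Every $f_i$ is $\mu$-strongly convex, with $\mu>0$.

Let $x_*$ be the minimizer and $\kappa:=\delta/\mu$. A variance is at most a second moment, so Assumption 1 holds whenever every $f_i$ is $\delta$-smooth. All our hard instances have this stronger property.

Khaled and Jin (2023) introduced the method now called L-SVRP and proved the complexity $\tilde O(n+\kappa^2)$; see also Richtárik et al. (2024). Gasanov and Richtárik (2024) showed that, with refresh probability $p$, a stepsize of order $p/\delta$ gives $\tilde O((\kappa+1)/p)$. For $p=1/n$, this improves the earlier bound when $\kappa\ge n$. Their Section 2.3 also argues that removing the loop from a variance-reduced method does not weaken its guarantees.

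These analyses draw clients independently. A common alternative is to visit every client once per pass. Under such sampling, we ask whether the rate $n\kappa$ can be improved and whether removing the loop is still harmless.

### 1.1 Contributions

The table gives worst-case iteration counts, divided by $\ln\frac1\varepsilon$, for the best constant stepsize. It assumes that $n$ is large, $\kappa\ge n$ and $\varepsilon\le1/\kappa$.

| Refresh | Sampling | Iterations | Source |
|---|---|---|---|
| coin, $p=1/n$ | independent | $O(n\kappa)$ | Gasanov and Richtárik |
| coin, $p=1/n$ | any rule without replacement | $O(n\kappa)$ and $\Omega(n\kappa/\ln^{3/2}n)$ | Corollary 1 |
| coin, $p=1/n$ | random reshuffling | $\Theta(n\kappa/\ln^{3/2}n)$ | Corollary 1 |
| end of each pass | random reshuffling | $O(\sqrt n\,\kappa)$ | Corollary 1 |

1. **A sharp limit on improvement.** In this setting the rate $n\kappa$ survives sampling without replacement. The best ordering rule improves it by a factor of order exactly $\ln^{3/2}n$.
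2. **A polynomial price for removing the loop.** Under random reshuffling with $p=1/n$, the loopless method is slower than the looped one by a factor $\Omega(\sqrt n/\ln^{3/2}n)$. At $\kappa=n$ and $\varepsilon\le n^{-5}$, the gap in communication is $\Omega(n^{1/6}/\ln n)$ for every $p$ (Corollary 2).
3. **Failure on typical runs.** For $p=1/n$ and $\kappa\ge n^{11}$, stepsizes above $\operatorname{polylog}(n)/(n\delta)$ can make no progress after $K\ge n^{11}$ iterations, with probability at least $1-Ke^{-n}$ (Theorem 2).

We do not claim that the bound of Gasanov and Richtárik is tight for independent sampling.

Section 2 describes the methods and earlier work. Section 3 presents the results, and Section 4 states their limitations. The longer proofs are in the appendix.

## 2 LOOPS AND SAMPLING IN PROXIMAL METHODS

### 2.1 Variance Reduction with and without the Loop

SVRG (Johnson and Zhang, 2013) corrects stochastic gradients using a reference point $w_k$, refreshed at fixed intervals. Its loopless version refreshes $w_k$ with probability $p$ at each iteration (Hofmann et al., 2015; Kovalev et al., 2020). With independent sampling, the two have the same order of complexity on smooth strongly convex problems.

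### 2.2 Proximal Steps under Similarity

Let $\operatorname{prox}_g(x):=\arg\min_y\{g(y)+\frac12\|y-x\|^2\}$. The proximal analogue of the SVRG step is

$$x_{k+1}=\operatorname{prox}_{\gamma f_{i_k}}\big(x_k+\gamma\nabla\psi_{i_k}(w_k)\big).\tag{1}$$

Traoré et al. (2023) analyze looped and loopless versions under smoothness and independent sampling.

Under Assumption 1, other algorithms attain $\tilde O(n+\sqrt n\kappa)$ and, with acceleration, $\tilde O(n+n^{3/4}\sqrt\kappa)$ (Lin et al., 2023). The lower bounds of Lin et al. (2023) and Wang (2026) apply to whole classes of algorithms. They grow as $\sqrt\kappa$ and do not distinguish between refresh rules.

### 2.3 Sampling without Replacement

A *pass* is a block of iterations $sn,\dots,sn+n-1$. An *ordering rule* chooses the clients so that each appears once per pass. It may depend on the problem and on the past, but not on future coins. Examples are a cyclic order, a single shuffle, and *random reshuffling*, which draws an independent uniform permutation for each pass.

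Shamir (2016) and Malinovsky et al. (2023) study SVRG without replacement on smooth problems. Safran and Shamir (2020) prove lower bounds for shuffled SGD.

Our hard instance records the sample in the iterate and then acts on the record. This idea comes from lower bounds in stochastic convex optimization (Amir et al., 2021; Schliserman et al., 2024; Vansover-Hager et al., 2025). Here the objective must be smooth and strongly convex, so the record has only a tiny direct effect. We use the refreshes to amplify that effect.

### 2.4 Loopless and without Replacement

> **Algorithm 1.**
> **Input:** stepsize $\gamma>0$, point $x_0=w_0$, an ordering rule, a refresh rule.
> For $k=0,1,\dots$:
> 1. Take $i_k$ from the ordering rule and compute $x_{k+1}$ by (1).
> 2. Set $w_{k+1}=x_{k+1}$ if a refresh occurs, and $w_{k+1}=w_k$ otherwise.
>
> *Loopless (L-SVRP):* a refresh occurs with probability $p$, independently of the past.
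> *Looped:* a refresh occurs when $n$ divides $k+1$.

Fix the parameters and the two rules. Let $K_\varepsilon$ be the least $K$ such that

$$\mathbb E\|x_k-x_*\|^2\le\varepsilon\|x_0-x_*\|^2\qquad\text{for all }k\ge K,$$

for every starting point and every problem, in any dimension, satisfying Assumptions 1 and 2. Set $K_\varepsilon=\infty$ if there is no such $K$.

A refresh contacts all clients. Communication is therefore of order $(1+pn)K_\varepsilon$ for L-SVRP and of order $K_\varepsilon$ for the looped method.

## 3 THEORETICAL ANALYSIS

Throughout, $C$ denotes a universal constant whose value may change, and $n_0$ is a sufficiently large universal constant.

### 3.1 Ruling Out Very Large Stepsizes

**Lemma 1.** Let $n\ge2$, $\kappa\ge100$ and $\gamma\delta\ge1000$. There are $\mu$-strongly convex, $\delta$-smooth quadratics on $\mathbb R^2$ and a point $x_0\ne x_*$ such that $\|x_k-x_*\|\ge\|x_0-x_*\|$ for all $k$, whatever the clients and refresh times.

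*Proof.* Split the clients into two groups of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Let $f_i$ be the diagonal quadratic with minimizer $0$ whose curvature in coordinate $j$ is $\delta$ if $i$ is in group $j$, and $\delta/100$ otherwise. Take $x_0=(1,1)$.

Consider one coordinate, with curvatures $a_i$ and mean $\bar a\in[\delta/3,\,0.67\delta]$. Step (1) reads

$$(1+\gamma a_i)x_{k+1}=x_k+\gamma(a_i-\bar a)w_k.\tag{2}$$

If $x_k=(1-\theta)w_k$, then $x_{k+1}=(1-\theta')w_k$, where $\theta'=(\theta+\gamma\bar a)/(1+\gamma a_i)$. This is a convex combination of $\theta$ and $\bar a/a_i\le67$. A refresh resets $\theta$ to zero, so $\theta\in[0,67]$ at all times.

It follows that $\theta'\le0.067+0.67<3/4$ when $a_i=\delta$, and $\theta'\ge30$ when $a_i=\delta/100$. At every step each case occurs in one coordinate. Hence

$$|x_{k+1}^{(1)}x_{k+1}^{(2)}|\ge\tfrac{29}{4}\,|w_k^{(1)}w_k^{(2)}|.$$

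By induction, $\|x_k\|^2\ge2|x_k^{(1)}x_k^{(2)}|\ge2=\|x_0\|^2$. ∎

### 3.2 Amplifying the Error within a Pass

Smaller stepsizes need a different mechanism, which we first describe informally for $p=1/n$.

Let $S$ be the set of clients in the first half of a pass. Consider a coordinate in which these clients have curvature about $\delta$ and the others have almost none. For the rest of the pass only the flat clients are drawn. By (2), $g$ steps after a refresh this coordinate has overshot zero by a factor of about $\gamma\delta g$. Another refresh makes the overshoot the new reference point.

Thus $J$ well-spaced refreshes multiply the squared error by roughly $(\gamma\delta n/J)^{2J}$, and they occur with probability roughly $J^{-J}$. The objective must also detect $S$ and excite the right coordinate, which costs a factor polynomial in $n$. The gain covers this cost when $J\approx\ln n$ and $\gamma\delta n\gtrsim\ln^{3/2}n$.

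The next lemma makes this precise. The parameter $R$ is the number of attempts allowed for each amplification.

**Lemma 2.** Let $n\ge n_0$, $p\le1/2$, $\gamma>0$, $K\ge n$ and $M\ge2$. Let $J,R$ be positive integers with $J\le n/20$ and $JR\ge\ln n$. Put

$$T=nR,\qquad b=\lfloor n/(10J)\rfloor\ge n/(20J).$$

There exist $C^\infty$ functions $f_1,\dots,f_n$, a point $x_0$ with $0<\|x_0\|^2\le2$, a number $\Lambda\ge T^{-23}M^J$, and a set of *good* outcomes of the $n$ coins of a pass, with the following properties.

1. Every $f_i$ is minimized at $0$, and $\frac{\ln n}{2T}\mathbf I\preceq\gamma\nabla^2f_i\preceq\frac{160MJ}{n}\mathbf I$.
2. A pass is good with probability $q\ge n^{-6}p\,(pb)^Je^{-2pn}$.
3. Suppose that $s$ of the first $\lfloor K/n\rfloor$ passes are good, and that every $R$ consecutive passes among them include a good one. Then L-SVRP satisfies $\|x_K\|\ge\Lambda^s/(2n)$, whatever the permutations.

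The proof is in Appendix B.

### 3.3 Combined Lower Bounds

Define

$$\vartheta(p):=\max\Big\{p,\ \Big(\frac{\ln n}{n}\Big)^{3/2}p^{-1/2}\Big\}.$$

In particular, $\vartheta(1/n)=(\ln n)^{3/2}/n$.

**Theorem 1.** There is a universal constant $C_0$ with the following property. Let $\kappa\ge n\ge n_0$, $p\in[n^{-2},1]$, $\gamma\delta\ge C_0\vartheta(p)$ and $K\ge n$. Then there are $\mu$-strongly convex, $\delta$-smooth functions and a point $x_0\neq x_*$ such that L-SVRP, with any ordering rule, satisfies

$$\mathbb E\|x_K-x_*\|^2\ge\|x_0-x_*\|^2 .$$

*Proof.* Take $C_0\ge30000$. By Lemma 1 we may assume $\gamma\delta<1000$, and then $p<1/30$. Apply Lemma 2 with

$$R=1,\qquad J=\lceil\max\{pn,\ln n\}\rceil,\qquad M=e^{30}/\sqrt{pb}.$$

These values are admissible because $J\le n/20$ and $pb\le1/10$.

We have $\gamma\mu\le1000/n\le\ln n/(2n)$, and

$$\frac{160MJ}{n}\le C\Big(\frac Jn\Big)^{3/2}p^{-1/2}\le C_0\vartheta(p)\le\gamma\delta$$

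for large $C_0$. So the functions are $\mu$-strongly convex and $\delta$-smooth.

Since $p\ge n^{-2}$ and $pn\le J$,

$$q\Lambda^2\ge n^{-8}(pb)^Je^{-2J}\cdot n^{-46}M^{2J}=n^{-54}e^{58J}\ge n^4 .$$

The first $N=\lfloor K/n\rfloor\ge1$ passes are all good with probability $q^N$. Therefore

$$\mathbb E\|x_K\|^2\ge\frac{(q\Lambda^2)^N}{4n^2}\ge n^N\|x_0\|^2. \qquad∎$$

This proof uses a rare event. When $\kappa$ is larger, the instance can wait for a good pass, and failure becomes typical.

**Theorem 2.** Let $n\ge n_0$, $p=1/n$, $\kappa\ge n^{11}$, $\gamma\delta\ge(\ln n)^{257}/n$ and $K\ge n^{11}$. Then there are $\mu$-strongly convex, $\delta$-smooth functions and a point $x_0\ne x_*$ such that L-SVRP, with any ordering rule, satisfies

$$\mathbb P\big(\|x_K-x_*\|\ge\|x_0-x_*\|\big)\ge1-Ke^{-n}.$$

*Proof.* Again we may assume $\gamma\delta<1000$. Apply Lemma 2 with

$$R=n^{10},\qquad J=\lceil\ln n/\ln\ln n\rceil,\qquad M=(\ln n)^{255}.$$

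Then $\gamma\mu\le1000n^{-11}\le\ln n/(2T)$ and $160MJ/n\le\gamma\delta$. Also $\Lambda\ge n^{-253}n^{255}=n^2$.

Since $(20J)^J=n^{1+o(1)}$, we have $q\ge e^{-2}n^{-7}(20J)^{-J}\ge n^{-9}$. A given run of $R$ passes therefore contains no good pass with probability at most $e^{-n}$. By a union bound, property 3 applies with probability at least $1-Ke^{-n}$. In that case $s\ge1$, so $\|x_K\|\ge n/2\ge\|x_0\|$. ∎

### 3.4 Upper Bounds

**Theorem 3.** Let Assumptions 1 and 2 hold. Run Algorithm 1 in one of the following settings:

- **(a)** loopless with $p=1/n$, any ordering rule, and $\gamma\le1/(400n\delta)$;
- **(b)** loopless with $p=1/n$, random reshuffling, $n\ge n_0$, and $\gamma\le(\frac1{10}\ln n)^{3/2}/(n\delta)$;
- **(c)** looped, random reshuffling, and $\gamma\le1/(300\sqrt n\,\delta)$.

Then, with $Q:=1+2/(\gamma\mu n)$, for all $K$,

$$\mathbb E\|x_K-x_*\|^2\le3Q\Big(1-\frac1{5Q}\Big)^{\lfloor K/n\rfloor}\|x_0-x_*\|^2 .$$

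The proof, in Appendix C, does not use smoothness.

### 3.5 Interpretation of Results

**Corollary 1.** Let $\kappa\ge n\ge n_0$ and $\varepsilon\le1/\kappa$. For L-SVRP with $p=1/n$ and any ordering rule,

$$\frac{n\kappa}{C\ln^{3/2}n}\ln\frac1\varepsilon\ \le\ \inf_\gamma K_\varepsilon\ \le\ Cn\kappa\ln\frac1\varepsilon .$$

Random reshuffling attains the lower bound up to a constant. The looped method with random reshuffling has $\inf_\gamma K_\varepsilon\le C\sqrt n\,\kappa\ln\frac1\varepsilon$.

*Proof.* If all $f_i(x)=\frac\mu2x^2$, then $x_k=(1+\gamma\mu)^{-k}x_0$. Hence

$$K_\varepsilon\ge\frac{\kappa}{2\gamma\delta}\ln\frac1\varepsilon.\tag{3}$$

By Theorem 1, $K_\varepsilon=\infty$ unless $\gamma\delta<C_0\vartheta(1/n)$. This gives the lower bound.

Theorem 3 gives $K_\varepsilon\le n\lceil5Q\ln(3Q/\varepsilon)\rceil$. At the largest allowed stepsizes, $Q$ has order $\kappa$, $\kappa/\ln^{3/2}n$ and $\kappa/\sqrt n$ in settings (a), (b) and (c). In each case $\ln(3Q/\varepsilon)\le C\ln\frac1\varepsilon$. ∎

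**Remark 1.** For $p\ge(\ln n)/n$ we have $\vartheta(p)=p$. So for $\kappa\ge n\ge n_0$ and sampling without replacement, the stepsize cannot exceed $C_0p/\delta$, and $K_\varepsilon=\Omega(\frac\kappa p\ln\frac1\varepsilon)$. These are the orders of the stepsize and the rate in Corollary 3 of Gasanov and Richtárik (2024).

A smaller $p$ makes bursts of refreshes rarer, but it also leaves the reference point stale. Balancing the two effects gives a bound for every tuning, proved in Appendix D.

**Corollary 2.** Let $n\ge n_0$, $n\le\kappa\le n^{3/2}$ and $\varepsilon\le n^{-5}$. For every $p\in(0,1]$, every $\gamma>0$ and every ordering rule, L-SVRP satisfies

$$(1+pn)K_\varepsilon\ge\frac{n\kappa^{2/3}}{C\ln n}\ln\frac1\varepsilon .$$

**Remark 2.** At $\kappa=n$, this bound has order $n^{5/3}(\ln n)^{-1}\ln\frac1\varepsilon$. The looped method with random reshuffling communicates only $O(n^{3/2}\ln\frac1\varepsilon)$ times.

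## 4 LIMITATIONS

The instances in Lemma 2 depend on $\gamma$ and $K$, and their dimension is at least exponential in $n$. The constants and exponents are large and have not been optimized. For these reasons we report no experiments. The results limit what can be proved from Assumptions 1 and 2, even with smoothness added, and they do not predict behavior on small problems. Whether the separation persists for quadratics, in low dimension, or with varying stepsizes remains open.

## A Auxiliary facts

Let $g$ be convex and differentiable. The following facts are standard.

**Fact 1.** We have $y=\operatorname{prox}_{\gamma g}(x)$ if and only if $y+\gamma\nabla g(y)=x$. The map $\operatorname{prox}_{\gamma g}$ is nonexpansive.

**Fact 2.** Fix some coordinates of $y$ at their values in $\operatorname{prox}_{\gamma g}(x)$. The components of the equation $y+\gamma\nabla g(y)=x$ for the other coordinates then have a unique solution. Indeed, they are the stationarity conditions of a strongly convex function.

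**Fact 3** (see Güler, 1991). If $z^+=\operatorname{prox}_{\gamma g}(z)$, then for every $y$,

$$2\gamma\big(g(z^+)-g(y)\big)\le\|z-y\|^2-\|z^+-y\|^2-\|z^+-z\|^2 .$$

In particular, $\|z^+-z\|^2\le\gamma(g(z)-g(z^+))$.

## B Proof of Lemma 2

We construct $g_i=\gamma f_i$, with mean $g$. By Fact 1, a step with client $i$ is

$$x^+=x-\nabla g_i(x^+)+\big[\nabla g_i(w)-\nabla g(w)\big].\tag{4}$$

We call the bracket the *correction*. Terms shared by all clients do not contribute to it.

### B.1 Parameters and good passes

Put

$$h=\lfloor n/2\rfloor,\qquad\lambda=\frac{\ln n}{T},\qquad\alpha=\frac{2M}{b},\qquad a=\frac{\alpha n}{h},\qquad\eta=T^{-4}.$$

Then $(1+\lambda)^T\le n$, $\lambda b\le1/10$, $\lambda\le\alpha/40$ and $a\le3\alpha\le6M$. For integers $t\ge0$, define

$$\phi(t):=-1+(\alpha+\lambda)\sum_{l=1}^t(1+\lambda)^{-l}.$$

The recursion $(1+\lambda)y^+=y-\alpha w$, started at $y=w$, reaches $-\phi(t)w$ after $t$ steps. The function $\phi$ is increasing. Since $(1+\lambda)^{-2b}\ge4/5$,

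$$M\le\tfrac85M-1\le\phi(t)\le5M\qquad\text{for }b<t\le2b .$$

Consider the $b^J$ tuples $(t_1,\dots,t_J)\in\{b+1,\dots,2b\}^J$. Their sums are at most $n/5$, so they take at most $n$ values. The products $\prod_l\phi(t_l)$ lie in $[M^J,(5M)^J]$. This range is covered by at most $n^5$ intervals of the form $[\Phi,(1+n^{-4})\Phi]$ with $\Phi\ge M^J$.

By the pigeonhole principle, there are a set $\mathcal G$ of at least $b^J/n^6$ tuples with a common sum $\Sigma$, and a number $\Phi\ge M^J$, such that

$$\Phi\le\prod_l\phi(t_l)\le(1+n^{-4})\Phi\qquad\text{on }\mathcal G.\tag{5}$$

Number the steps of a pass $1,\dots,n$. Call the pass *good* if, for some tuple in $\mathcal G$, its refreshes occur exactly after the steps

$$h+1,\quad h+1+t_1,\quad\dots,\quad h+1+t_1+\dots+t_J .$$

Each such outcome has probability at least $p^{J+1}e^{-2pn}$. This proves property 2.

After the last refresh of a good pass, $G:=n-h-1-\Sigma\ge n/4$ steps remain. Thus $\phi(G-1)\ge M$. Moreover, $\phi(G)-\phi(G-1)\ge(\alpha+\lambda)/n$ and $\phi(G)\le(\alpha+\lambda)n$. Hence

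$$(1+n^{-4})\phi(G-1)\le(1+n^{-4})(1-n^{-2})\phi(G)\le(1-n^{-3})\phi(G).\tag{6}$$

Define, in this order,

$$I_0=\frac1n,\qquad I_1=\frac{\eta I_0}{2n},\qquad I_2=\frac{\eta I_1}{n},\qquad y_0=\frac{\eta I_2}{(1+\lambda)(1+\lambda+a)},$$

$$Y=y_0\Phi\,\phi(G),\qquad I_3=\frac{Y}{n^3},\qquad\Lambda=\frac{\eta I_3}{1+\lambda}.$$

Since $y_0\ge\eta I_2/(14M)$ and $\phi(G)\ge M$,

$$\Lambda\ge\frac{\eta^4M^J}{56n^6}\ge T^{-23}M^J .$$

Finally, for $0\le t\le T$ and $1\le r\le R$, put

$$u_t=\eta I_0\sum_{l=1}^{t+1}(1+\lambda)^{-l},\qquad U_r=u_{(r-1)n}.$$

These numbers lie in $(0,I_0)$, and consecutive $u_t$ differ by at least $I_1$.

### B.2 The functions

Fix two nondecreasing $C^\infty$ functions:

- $\chi$, equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$;
- $\omega$, equal to the identity on $[-1,1]$ and constant on each side of $[-2,2]$.

We call a factor $\chi(\cdot)$ a *gate*. It is *closed* if its argument is below $1/3$, and *open* if its argument is above $2/3$. In both cases it is locally constant.

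Let $\mathcal S$ be the family of $h$-element subsets of $\{1,\dots,n\}$. For $S\in\mathcal S$ and $m\in\mathbb R^n$, put

$$D_S(m)=\prod_{j\in S}\chi(m_j)\prod_{j\notin S}\big(1-\chi(m_j)\big).$$

Take the complete $R$-ary tree of depth $N=\lfloor K/n\rfloor$. Every node has a scalar coordinate $v$. Every internal node also has a scalar $u$ and, for each $r\le R$, vectors $m^r\in\mathbb R^n$ and $y^r\in\mathbb R^{\mathcal S}$. The vector $x$ lists all these coordinates.

For an internal node $o$ of depth $|o|$, let $x^o$ consist of its own coordinates and the $v$-coordinates $v'_1,\dots,v'_R$ of its children. Define

$$
\begin{aligned}
P_i(x^o)={}&I_0^2\,\chi\Big(\frac v{I_0}\Big)\,\omega\Big(\frac u{I_0}\Big)&&\text{(clock)}\\
&+\sum_rI_1^2\,\chi\Big(\frac{u-U_r}{I_1}\Big)\,\omega\Big(\frac{m_i^r}{I_1}\Big)&&\text{(writers)}\\
&+\sum_r\sum_{S\in\mathcal S}I_2^2\,D_S\Big(\frac{m^r}{I_2}\Big)\,\omega\Big(\frac{y_S^r}{I_2}\Big)&&\text{(detectors)}\\
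&+\sum_rI_3^2\,\chi\Big(1+\frac{\|y^r\|-Y}{I_3}\Big)\,\omega\Big(\frac{v'_r}{I_3}\Big)&&\text{(triggers)}
\end{aligned}
$$

and

$$g_i(x)=\frac\lambda2\|x\|^2+\frac a2\sum_{o,r}\sum_{S\ni i}\big(y_S^{o,r}\big)^2-\eta\sum_o\Lambda^{2|o|}P_i\big(x^o/\Lambda^{|o|}\big).$$

Only the writers and the middle quadratic term depend on $i$.

We now check property 1. Each clock, writer and trigger has Hessian norm at most $C$. For a trigger, this uses that its gate vanishes unless $\|y^r\|\ge Y-I_3\ge I_3$.

The products defining $D_S$ sum to one over all subsets of $\{1,\dots,n\}$. Applying the same identity to the undifferentiated factors gives

$$\sum_SD_S\le1,\qquad\sum_S|\partial_jD_S|\le C,\qquad\sum_S|\partial_j\partial_lD_S|\le C .$$

So, for each $r$, the absolute entries of the Hessian of the detector sum add up to at most $Cn^2$. Therefore $\|\nabla^2P_i\|\le CRn^2$.

The rescaling by $\Lambda^{|o|}$ preserves this bound. Nodes whose depths have the same parity involve disjoint coordinates. The last term of $g_i$ thus has Hessian norm at most $2C\eta Rn^2\le\lambda/2$. It follows that

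$$\tfrac\lambda2\mathbf I\preceq\nabla^2g_i\preceq\big(a+\tfrac32\lambda\big)\mathbf I,\qquad a+\tfrac32\lambda\le4\alpha\le\frac{160MJ}n .$$

At $x=0$ all gates are closed, so $\nabla g_i(0)=0$. This proves property 1.

### B.3 The trajectory

We measure the coordinates of a node $o$ in units of $\Lambda^{|o|}$. Say that $o$ is *activated* at a boundary between passes if the following hold.

- In the iterate, $v=1$ and $u=u_0$.
- In the reference point, $u\in\{0,u_0\}$.
- All other coordinates in the subtree of $o$, apart from its $v$ and $u$, vanish in both points.

For a leaf, only $v=1$ is required. Let $x_0=w_0$ be the point at which the root is activated. Then $\|x_0\|^2=1+u_0^2\le2$.

Suppose that $o$ is activated, and count steps $t\le T$ from that moment.

**Step 1: $v$ stays large.** The correction has no $v$-component. The parent's trigger contributes a nonnegative term to (4), and the node's own clock contributes at least $-C\eta I_0$. Hence $(1+\lambda)v^+\ge v-C\eta I_0$. For $t\le T$, this gives

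$$v\ge\frac1n-CT\eta I_0>\frac23I_0.\tag{7}$$

In particular, the clock gate of an internal node stays open. In the remaining steps, $o$ is internal.

**Step 2: $u$ counts time.** We claim that $u=u_t$ after step $t$. At $u_t$, the gate of writer $r$ is closed if $t\le(r-1)n$ and open otherwise. At $u=0$ it is closed.

Assume the claim up to step $t-1$. The writers then contribute nothing to the $u$-component of (4) at the candidate $u_t$, either directly or through the correction. That component reduces to $(1+\lambda)u_t=u_{t-1}+\eta I_0$, which holds. Fact 2 proves the claim, whatever the values of the $m^r$.

**Step 3: branches wait for their pass.** *Branch $r$* consists of $m^r$, $y^r$ and the subtree of the $r$-th child. While $t\le(r-1)n$, the gate of writer $r$ is closed. Setting branch $r$ to zero then closes all its gates and satisfies its components of (4).

By Fact 2 and induction, branch $r$ is zero in both the iterate and the reference point when the $r$-th pass after activation begins.

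**Step 4: a good pass activates a child.** Suppose that the $r$-th pass is good. We drop the superscript $r$ and number the steps of this pass $1,\dots,n$. Let $S$ be the set of its first $h$ clients.

We give values for branch $r$ and check that every gate is open or closed at those values. They then satisfy (4), so by Fact 2 they are the true values.

*The memory $m$.* In steps $1,\dots,h+1$, the writer gate is open at the new iterate and closed at the reference point. Afterwards it is open at both. With $i$ the current client, we therefore set

$$(1+\lambda)m_j^+=m_j+\begin{cases}\eta I_1\mathbf 1_{\{j=i\}}&\text{in steps }1,\dots,h+1,\\ \eta I_1/n&\text{afterwards.}\end{cases}$$

These values lie in $[0,2\eta I_1]$, where $\omega'(m_j/I_1)=1$. If client $j$ acts in one of the first $h+1$ steps, then $m_j\ge\eta I_1/n=I_2$ from that step to the end of the pass. Through step $h+1$, clients that have not yet acted have $m_j=0$.

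Consequently, each $D_{S'}(m/I_2)$ is locally constant at every step:

- Before step $h$, every $S'$ contains a client with $m_j=0$, so all these products vanish locally.
- At step $h$, the product is locally $1$ for $S'=S$ and locally $0$ otherwise.
- After step $h$, every $S'$ omits a client with $m_j\ge I_2$, so all these products vanish locally.

The detectors therefore do not affect $m$, as the recursion assumed.

*The amplifier $y$.* Set $y_{S'}=0$ for $S'\ne S$, and $y_S=0$ before step $h$. At step $h$ the client belongs to $S$ and the detector acts, so

$$y_S=\frac{\eta I_2}{1+\lambda+a}.$$

Here $\omega'(y_S/I_2)=1$, as required.

**All remaining clients of the pass lie outside $S$.** At step $h+1$ we get $y_S=y_0$, and a refresh follows. The mean extra curvature in this coordinate is $ah/n=\alpha$, so from then on

$$(1+\lambda)y_S^+=y_S-\alpha w_S,$$

where $w_S$ is the corresponding coordinate of the reference point.

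Each later refresh multiplies $w_S$ by $-\phi(t_l)$. Between two refreshes, $|y_S|$ is at most its value at the second one. After the last refresh, $|w_S|=y_0\prod_l\phi(t_l)$. By (5) and (6),

$$|y_S|\le Y-I_3\ \text{ before step }n,\qquad|y_S|\ge Y\ \text{ at step }n .$$

The trigger gate is thus closed before step $n$ and open at step $n$. It does not affect $y$, as the recursion assumed.

*The child.* Before step $n$, its subtree stays zero. At step $n$, set

$$v'_r=\frac{\eta I_3}{1+\lambda}=\Lambda,$$

which is $1$ in the child's units. Note that $\omega'(v'_r/I_3)=1$.

If the child is internal, its clock gate is now open, and we set its $u$ to $\eta I_0/(1+\lambda)=u_0$. All its writer gates are closed at $u_0$, so the rest of its subtree stays zero. These values satisfy (4). The last refresh preceded step $n$, so the reference point vanishes on this subtree. The child is therefore activated.

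**Conclusion.** Under the hypothesis of property 3, each good pass comes within $R$ passes of the previous activation, and it activates a node one level deeper. A node of depth $s$ is therefore activated fewer than $T$ steps before time $K$. By (7), $\|x_K\|\ge\Lambda^s/(2n)$. ∎

## C Proof of Theorem 3

We compare each pass with the exact proximal point method. Progress is measured by a Moreau envelope, a potential also used by Davis and Drusvyatskiy (2019).

### C.1 The exact trajectory

Define

$$F(x):=\min_y\big\{\gamma n\,(f(y)-f(x_*))+\|x-y\|^2\big\}.$$

Condition on the history before a pass, and let $(x,w)$ be the current state. Let $\hat x$ attain the minimum in $F(x)$, and put

$$\rho=\|x-\hat x\|,\qquad\sigma=\|x-w\|,\qquad\ell=6\rho+\sigma,\qquad\Gamma=\gamma\delta n .$$

Optimality gives $\gamma\|\nabla f(\hat x)\|=2\rho/n$. Strong convexity gives

$$\tfrac\mu2\|y-x_*\|^2\le f(y)-f(x_*)\le\tfrac1{2\mu}\|\nabla f(y)\|^2 .$$

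Together these yield

$$\rho^2\le F(x)\le Q\rho^2,\qquad\frac{\|x-x_*\|^2}{Q}\le F(x)\le\|x-x_*\|^2.\tag{8}$$

Let $z_0=x$ and $z_{t+1}=\operatorname{prox}_{\gamma f}(z_t)$. Since $\hat x=\operatorname{prox}_{\gamma f}(\hat x+\gamma\nabla f(\hat x))$, nonexpansiveness gives $\|z_{t+1}-\hat x\|\le\|z_t-\hat x\|+2\rho/n$. Hence

$$\|z_t-\hat x\|\le3\rho\qquad(0\le t\le n).\tag{9}$$

Summing Fact 3 with $y=\hat x$, and using that $f(z_t)$ is nonincreasing, gives

$$\gamma n\,(f(z_n)-f(x_*))\le F(x)-\rho^2/2.\tag{10}$$

Summation by parts and Fact 3 with $y=z_n$ give

$$\sum_{s=1}^{n-1}s\|z_{s+1}-z_s\|^2\le\gamma\sum_{s=1}^{n}\big(f(z_s)-f(z_n)\big)\le\tfrac12\|x-z_n\|^2\le8\rho^2.\tag{11}$$

### C.2 Bounding the deviation

Renumber the iterates of the pass as $x_0=x,\dots,x_n$, and put $\Delta_t=x_t-z_t$.

Let $\tau(t)$ be the last refresh time in $\{1,\dots,t\}$, or $0$ if there is none. Put $\tilde w_t=z_{\tau(t)}$ if $\tau(t)\ge1$, and $\tilde w_t=w$ otherwise. Then $w_t-\tilde w_t=\Delta_{\tau(t)}$. By (9), $\|\tilde w_t-z_s\|\le\ell$ for all $s,t\le n$.

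**Lemma 3.** In each setting of Theorem 3, $\mathbb E\|\Delta_t\|^2\le10^{-4}\ell^2$ for every index $t\le n$ determined by the coins of the pass.

*Proof.* By Fact 1, $z_{t+1}=\operatorname{prox}_{\gamma f_i}(z_t+\gamma\nabla\psi_i(z_{t+1}))$ for every $i$. Put $e_{i,t}=\nabla\psi_i(\tilde w_t)-\nabla\psi_i(z_{t+1})$. Nonexpansiveness gives

$$\|\Delta_{t+1}\|\le\|\Delta_t+\gamma e_{i_t,t}\|+\gamma\|\nabla\psi_{i_t}(w_t)-\nabla\psi_{i_t}(\tilde w_t)\|.\tag{12}$$

Let $J$ be the number of refreshes at times $1,\dots,n-1$. They split the pass into $J+1$ intervals with constant reference point. In setting (c), $J=0$. In settings (a) and (b), $J$ is binomial, and $\mathbb E\,c^J\le e^{c-1}$ for $c\ge1$.

*Settings (b) and (c).* Condition on the coins. Let $d_t$ be the conditional root mean square of $\Delta_t$, and put $\nu=\gamma\delta\ell$.

For fixed $t$, the vectors $e_{i,t}$ are now deterministic. They sum to zero and have mean square at most $\delta^2\ell^2$. Two distinct uniform draws from them have nonpositive expected inner product. Their average over the $n-t$ unused clients therefore has second moment at most $\delta^2\ell^2/(n-t)$.

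This average is the conditional mean of $e_{i_t,t}$ given the earlier clients. By Cauchy–Schwarz,

$$\mathbb E\|\Delta_t+\gamma e_{i_t,t}\|^2\le d_t^2+\frac{2d_t\nu}{\sqrt{n-t}}+\nu^2 .$$

Given the earlier clients, $i_t$ is uniform on $n-t$ indices. By Assumption 1, the last term of (12) has root mean square at most $\beta_td_{\tau(t)}$, where $\beta_t=\gamma\delta\sqrt{n/(n-t)}$. Thus

$$d_{t+1}\le\sqrt{\Big(d_t+\frac\nu{\sqrt{n-t}}\Big)^2+\nu^2}+\beta_td_{\tau(t)} .$$

Put $\hat d_t=\sqrt{d_t^2+(n-t)\nu^2}$. The map $d\mapsto\sqrt{d^2+c}$ is $1$-Lipschitz for $c\ge0$, so

$$\hat d_{t+1}\le\hat d_t+\frac{\nu}{\sqrt{n-t}}+\beta_td_{\tau(t)} .$$

Since $\hat d_0=\nu\sqrt n$, summation gives

$$d_t\le B_t:=3\nu\sqrt n+\sum_{s<t}\beta_sd_{\tau(s)} .$$

The sequence $B_t$ is constant on the first interval. Across each later interval $\mathcal I$, it grows by a factor of at most $1+\sum_{s\in\mathcal I}\beta_s$. We have $\sum_s\beta_s\le2\Gamma$, and $1+\beta\le He^{\beta/H}$ for $H\ge1$. Therefore

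$$\max_td_t\le3\nu\sqrt n\,H^Je^{2\Gamma/H},\qquad\text{and}\qquad\max_td_t\le3\nu\sqrt n\ \text{ if }J=0 .$$

In setting (c), the second bound gives $\max_td_t^2\le9n\gamma^2\delta^2\ell^2\le10^{-4}\ell^2$.

In setting (b), take $H^2=\frac1{10}\ln n$, so that $\Gamma\le H^3$. Averaging over the coins gives

$$\mathbb E\max_td_t^2\le\frac{9\Gamma^2}{n}e^{5H^2}\ell^2\le\frac{9H^6}{\sqrt n}\ell^2\le10^{-4}\ell^2 .$$

*Setting (a).* For any $s$ distinct clients, Assumption 1 and Cauchy–Schwarz give

$$\sum_i\|\nabla\psi_i(y)-\nabla\psi_i(y')\|\le\delta\sqrt{sn}\,\|y-y'\|.\tag{13}$$

Split $e_{i_t,t}$ at the point $z_n$. Applying (13) on each interval gives

$$\sum_t\|\nabla\psi_{i_t}(\tilde w_t)-\nabla\psi_{i_t}(z_n)\|\le(J+1)n\delta\ell .$$

For the other part, telescope along $z$ and use (13), Cauchy–Schwarz and (11):

$$\sum_t\|\nabla\psi_{i_t}(z_{t+1})-\nabla\psi_{i_t}(z_n)\|\le\sum_{s=1}^{n-1}\delta\sqrt{sn}\,\|z_{s+1}-z_s\|\le\sqrt8\,n\delta\rho\le n\delta\ell .$$

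By (13), the last terms of (12) add up to at most $\Gamma\|\Delta_\tau\|$ on the interval starting at $\tau$. The same induction over intervals as above gives, for every order,

$$\max_t\|\Delta_t\|\le\Gamma\ell\,(J+2)(1+\Gamma)^J .$$

Finally, $J+2\le2(3/2)^J$ and $\Gamma\le1/400$. Hence

$$\mathbb E\max_t\|\Delta_t\|^2\le4e^{1.27}\Gamma^2\ell^2\le10^{-4}\ell^2. \qquad∎$$

### C.3 Combined Lyapunov analysis

Let $V=F(x)+\sigma^2/600$, and let $V^+$ be the same quantity after the pass. Taking $y=z_n$ in the definition of $F(x_n)$, and using (10) and Lemma 3, we get

$$\mathbb EF(x_n)\le F(x)-\rho^2/2+10^{-4}\ell^2 .$$

Next,

$$x_n-w_n=\Delta_n-\Delta_{\tau(n)}+(z_n-\tilde w_n).$$

The last vector has norm at most $6\rho+\sigma\mathbf 1_{\{\tau(n)=0\}}$, and $\mathbb P(\tau(n)=0)\le1/e$. Minkowski's inequality gives

$$\big(\mathbb E\|x_n-w_n\|^2\big)^{1/2}\le0.02\,\ell+6\rho+e^{-1/2}\sigma\le7\rho+\tfrac23\sigma .$$

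By convexity of the square, $\mathbb E\|x_n-w_n\|^2\le147\rho^2+\frac23\sigma^2$.

Combine these bounds with $\ell^2\le72\rho^2+2\sigma^2$ and (8):

$$\mathbb EV^+\le V-\frac15\Big(\rho^2+\frac{\sigma^2}{600}\Big)\le\Big(1-\frac1{5Q}\Big)V .$$

Before the first pass, $V$ is at most the initial squared distance to $x_*$. Inside any pass, $\|z_t-x_*\|\le\|x-x_*\|$ and $\ell^2\le1200V$. So (8) and Lemma 3 give

$$\mathbb E\|x_t-x_*\|^2\le2QV+0.24V\le3QV .$$

Iterating the contraction over the $\lfloor K/n\rfloor$ completed passes proves the theorem. ∎

## D Proof of Corollary 2

Assume that $K:=K_\varepsilon$ is finite. If $\gamma\delta\le1/n$, then (3) suffices. So assume $\gamma\delta>1/n$, and put

$$p_0=\frac{\ln n}{n\kappa^{2/3}}\ge n^{-2}.$$

**Case $p\ge p_0$.** Theorem 1 and (3) give

$$K\ge\frac{\kappa}{2C_0\vartheta(p)}\ln\frac1\varepsilon .$$

If $\vartheta(p)=p$, then $pnK\ge\frac{n\kappa}{2C_0}\ln\frac1\varepsilon$. Otherwise,

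$$\vartheta(p)\le\Big(\frac{\ln n}{n}\Big)^{3/2}p_0^{-1/2}=\frac{\kappa^{1/3}\ln n}{n}.$$

Either alternative implies the claim.

**Case $p<p_0$.** Use the quadratics from the proof of Lemma 1, with $x_0=(1,1)$. They satisfy Assumptions 1 and 2, and $|a_i-\bar a|\ge0.3\delta$ in each coordinate.

With probability $(1-p)^K$, the first $K$ iterations contain no refresh. On this event, (2) gives

$$\max\{\|x_K\|,\|x_{K+1}\|\}\ge\frac{0.3\gamma\delta}{2+\gamma\delta}\ge\frac1{10n}.$$

Hence

$$\frac{(1-p)^K}{100n^2}\le\mathbb E\|x_K\|^2+\mathbb E\|x_{K+1}\|^2\le4\varepsilon .$$

Since $p\le1/2$ and $\varepsilon\le n^{-5}$, we obtain $e^{-2pK}\le400n^2\varepsilon\le\sqrt\varepsilon$. Therefore

$$K\ge\frac1{4p_0}\ln\frac1\varepsilon=\frac{n\kappa^{2/3}}{4\ln n}\ln\frac1\varepsilon. \qquad∎$$
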